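# Robo-advising: The Minimax Regret of Learning from Costly Portfolio Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robo-advisor invests for $T$ periods on behalf of an investor whose risk preference has $d$ unknown parameters. It can learn only by asking her, at a cost, to choose a portfolio in the prevailing market. We determine the minimax regret of this problem, up to logarithmic factors, for every fixed $d$. It is $T^{(d-1)/(2d)}$ when market states are independent and $T^{(d+1)/(2d+4)}$ when they are arbitrary, and we give the rate at every mixing time in between. One algorithm attains all these rates without knowing the market dynamics. The investor's choice need not reveal her parameters, and she may make arbitrary mistakes with any fixed probability below $1/(d+1)$. At mistake probability $1/(d+1)$ the minimax regret becomes linear.

## 1 Introduction

A robo-advisor saves its client time only if it can act for her without consulting her. To do so it must know her attitude to risk, and the most credible evidence of that attitude is what she does with her own money. Collecting this evidence uses up the time that the service is meant to save.

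Alsabah, Capponi, Ruiz Lacedelli and Stern (2021) formalized this trade-off. In their model the market is an exogenous Markov chain. In each period the robo-advisor either invests by itself or, at a cost $\kappa$, asks the investor to choose. They give an algorithm that is nearly optimal in all but polynomially many periods, and they leave the analysis of regret open. Their algorithm learns each market state separately. It also assumes that a portfolio choice can be inverted to give the risk aversion behind it.

Both features are restrictive. A market described by yields, volatilities and valuations seldom returns to the same state. A choice from a short catalogue reveals only a few inequalities about the investor's preferences. We ask what learning costs once both features are removed.

Let the investor have a mean-risk criterion with $d$ unknown coefficients, and let the market have mixing time at most $\tau$. Suppose that, with probability at least $1-\eta$, a solicited choice is within $\sigma$ of her best attainable utility. For $\eta<1/(d+1)$, we prove that the minimax regret is, up to logarithmic factors,

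$$
\sigma T+\kappa\Big(\frac T\kappa\Big)^{\frac{d-1}{2d}}+\kappa\Big(\frac T\kappa\Big)^{\alpha}\Big(\frac\tau T\Big)^{\beta},
$$

where

$$
\alpha=\frac{d+1}{2d+4},\qquad
\beta=\begin{cases}\alpha,& d\le 2,\\[2pt] \dfrac{2}{(d-1)(d+2)},& d\ge3.\end{cases}\tag{1}
$$

The rate does not involve the number of states or portfolios. Its value at $\tau=T$ is also the rate for arbitrary markets. The mistake probability affects only the constant until it reaches $1/(d+1)$, where the regret becomes linear.

The expensive part of the problem is checking the estimate of the investor's preferences. Our algorithm revises its estimate only $O(\log T)$ times. Between revisions, however, the market can produce many situations in which a small group of investor types would disagree with the planned portfolio. The robo-advisor must either ask or risk serving one of these types badly without noticing. The exponents above come from counting such situations, which is a problem about caps of convex bodies.

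Section 2 discusses earlier work and Section 3 sets out the model. Section 4 gives the algorithm and the matching bounds, Section 5 interprets them, and Section 6 concludes. All proofs are in the Appendix.

## 2 Literature Review

Within robo-advising, the closest work is Alsabah et al. (2021), whose interaction protocol we adopt. Capponi et al. (2022) study how often to interact with a client whose reported risk aversion is changing and biased. Cheng et al. (2023) identify risk preferences from questions that the advisor designs. Here the market supplies the questions, and the advisor decides only which ones to ask.

If every choice is observed for free, our problem becomes online inverse linear optimization (Bärmann et al., 2017; Gollapudi et al., 2021). For a chooser who makes no mistakes, the optimal regret there is $\Theta(\sqrt d)$, independently of the horizon (Sakaue, 2026a; Gupta et al., 2026). Running such a learner on randomly sampled periods, as in label-efficient prediction (Cesa-Bianchi et al., 2005), gives regret $O(\sqrt{\kappa T})$ in our problem. We improve this exponent for every $d$ and show that the new exponent is optimal.

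For a fallible chooser, Sakaue (2026b) bounds regret relative to her observed actions. Measured against her optimal actions, that bound includes her own losses, which can grow linearly when $\eta>0$. Random errors can be corrected in contextual search, where the learner sets a threshold and receives one bit (Liu et al., 2021; Sakaue, 2026b). We correct them on arbitrary catalogues and find the exact tolerable error rate.

Costly labels are also the subject of selective sampling and selective classification. Hanneke and Yang (2021) and Gangrade et al. (2021) trade misclassifications against queries. Sekhari et al. (2023) assume that labels follow a known link function. Réveillard et al. (2025) obtain polylogarithmic regret for independent inputs of bounded density and a fixed partition into polytopes. Our setting measures forgone utility, assumes no law for mistakes, and lets the catalogues vary freely.

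Several tools are borrowed.

- Measuring a convex set by distances from an enclosing sphere is due to Dudley (1974), and Liu et al. (2021) use a related potential.
- The use of small determining sets of constraints follows Clarkson (1995).
- Paying a fixed cost with probability proportional to the amount at stake appears in Meyerson (2001).
- Our mistake filter combines cancellation in the style of Misra and Gries (1982) with weights of nonincreasing total mass, as in Joshi et al. (2025).
- Our estimator combines search with a bounded number of lies (Rivest et al., 1980) with cuts through the John ellipsoid (Gollapudi et al., 2021).

## 3 Model

The horizon is $T\ge2$. The investor's type $\theta$ lies in the closed Euclidean unit ball $\Theta\subset\mathbb R^d$.

### 3.1 System States

The market state $s_t$ belongs to a finite set of any size. In a *Markov market*, given everything that has happened through period $t$, the next state has law $P(s_t,\cdot)$. The initial state is unrestricted. For an integer $1\le\tau\le T$, the market has *mixing time at most $\tau$* if there is a stationary law $\pi$ with

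$$\max_s\|P^\tau(s,\cdot)-\pi\|_{TV}\le 1/4 .$$

By submultiplicativity, the distance after $j\tau$ or more steps is at most $2^{-j}$. Independent, identically distributed states have $\tau=1$.

In an *arbitrary market*, $s_t$ may depend in any way on $\theta$ and on the past. For such markets we set $\tau=T$ in all formulas.

### 3.2 Robo-advisor Action Set

Each state $s$ has a finite catalogue $\mathcal A_s$ of portfolios. After seeing $s_t$, the robo-advisor either selects a portfolio or asks the investor. If it asks, her choice is observed and executed, and she bears a cost $\kappa$. The robo-advisor receives no other feedback from her.

We take $1\le\kappa\le T$. Replacing a fixed cost $\kappa<1$ by $1$ changes the regret by a factor of at most $1/\kappa$.

### 3.3 Investor's Behavior and Optimization Criterion

Utility and loss are

$$
u(\theta,s,a)=\mu(s,a)-\langle\theta,D(s,a)\rangle,\qquad
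\ell(\theta,s,a)=\max_{b\in\mathcal A_s}u(\theta,s,b)-u(\theta,s,a),
$$

where $\mu$ and $D$ are known. We normalize so that $|D(s,a)-D(s,b)|\le1$ and $\ell\le2$ on $\Theta$. Thus $\ell(\cdot,s,a)$ is convex and 1-Lipschitz.

The coordinates of $D$ may be dispersion measures such as variance and semideviation. In that case $\theta$ is the investor's deviation from baseline risk weights, which are absorbed into $\mu$. The coordinates may also be one dispersion measure multiplied by $d$ market indicators, so that risk aversion varies with the market. One indicator per state gives the mean-risk preferences of Alsabah et al. (2021).

**Assumption 3.1.** There are known $\sigma,\eta\in[0,1]$ such that, conditionally on everything preceding a solicited choice $a_t^{I}$,

$$\mathbb P\big(\ell(\theta,s_t,a_t^{I})>\sigma\big)\le\eta .$$

Her behavior is otherwise unrestricted and may depend on the history. For example, suppose she optimizes for a random type $\tilde\theta_t$ with conditional mean squared error at most $v^2$. Her loss is then at most $|\tilde\theta_t-\theta|$, so Chebyshev's inequality gives the displayed bound with $\sigma=v\sqrt{2d+2}$ and $\eta=1/(2d+2)$.

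### 3.4 Robo-Advisor Policy

A policy may be randomized and may use the observed history. If $a_t$ is the portfolio executed in period $t$, the regret relative to an omniscient robo-advisor is

$$
R=\mathbb E\sum_{t=1}^T\Big(\ell(\theta,s_t,a_t)+\kappa\,\mathbf 1\{\text{ask in period }t\}\Big).
$$

The minimax regret is

$$R^*=\sup_{\text{market}}\ \inf_{\text{policy}}\ \sup_{\text{investor}}R .$$

Markets range over all catalogues and chains with mixing time at most $\tau$. Investors range over all types and all behaviors allowed by Assumption 3.1. A lower bound on $R^*$ therefore applies even to a robo-advisor that knows the transition matrix.

## 4 Near-Optimal Regret

With $\alpha$ and $\beta$ as in (1), write

$$
\Phi_1=(T/\kappa)^{\frac{d-1}{2d}},\qquad \Phi_2=(T/\kappa)^\alpha(\tau/T)^\beta,\qquad \Phi=\Phi_1+\Phi_2 .
$$

The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\eta$ and may change from line to line.

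### 4.1 Algorithm

Assume $\lambda:=\frac1{d+1}-\eta>0$, and set

$$
\delta=\sigma+\tfrac1T,\qquad \delta_1=(d+2)\delta,\qquad \delta_2=3d^2\delta_1,
$$

$$
k=\big\lceil 8\lambda^{-2}\ln\big(T(3T)^d\big)\big\rceil,\qquad m=\big(2d(d+1)+1\big)k+1 .
$$

The algorithm has three parts. A filter corrects the investor's mistakes, an estimate determines the portfolio, and an audit decides when to ask.

**The filter.** Fix a $(1/T)$-net $G\subset\Theta$ with $|G|\le(3T)^d$, and give each $g\in G$ the initial weight $w(g)=1$. In state $s$, the point $g$ *accepts* $a$ if $\ell(g,s,a)\le\delta$, and otherwise *rejects* it. A *conflict* is a set of at most $d+1$ points of $G$ that accept no common portfolio. At each solicitation the filter takes three steps.

(a) Make a temporary copy of the weights. While all members of some conflict have positive temporary weight, subtract the smallest of these weights from each of them. Let $\varphi(g)\in[0,1]$ be the fraction of $w(g)$ subtracted in total.

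(b) Let $U=\{g:\varphi(g)<1\}$. The *filtered choice* $\tilde a_t$ is a portfolio that is optimal for the centroid of $\operatorname{conv}U$. It is arbitrary if $U$ is empty.

(c) After observing $a_t^I$, multiply each $w(g)$ by

$$1+\frac\lambda4\,\varphi(g)\Big(\frac1{d+1}-\mathbf 1\{g\text{ rejects }a_t^I\}\Big).$$

Step (a) terminates because each subtraction sets a temporary weight to zero.

**The estimate.** Let $\Gamma$ be the set of $x\in\Theta$ such that $\ell(x,s_t,\tilde a_t)>\delta_1$ at no more than $k$ of the solicitations so far. It is compact and shrinks over time.

Time is divided into *phases*. If $\operatorname{vol}(\operatorname{conv}\Gamma)<(2T)^{-d}\operatorname{vol}\Theta$ when a phase is due to start, the algorithm halts and invests arbitrarily from then on. Otherwise John's theorem provides a point $\hat\theta$ and an invertible matrix $A$ with

$$\hat\theta+A\Theta\ \subset\ \operatorname{conv}\Gamma\ \subset\ \hat\theta+dA\Theta .$$

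The $2d$ points $\hat\theta\pm Ae_i/2$ are the *markers* of the phase. Throughout the phase, $\hat a(s)$ is a fixed optimal portfolio for $\hat\theta$ in state $s$, and

$$r(x,s)=\big(\ell(x,s,\hat a(s))-\delta_2\big)_+ .$$

**The audit.** Each phase is divided into *epochs*, numbered $j=1,2,\dots$ within that phase.

**Algorithm 1.** At the start of epoch $j$, set $L=\kappa2^j$ and $K^1=\dots=K^{2m}=\Theta$. In each period $t$:

1. Draw $J$ uniformly from $\{1,\dots,2m\}$ and, independently, $Z$ uniformly from $[0,L]$.
2. If $r(x,s_t)\le Z$ for all $x\in K^J$, invest in $\hat a(s_t)$.
3. Otherwise ask the investor, run the filter, update $\Gamma$, and replace $K^J$ by $\{x\in K^J:r(x,s_t)\le Z\}$.
4. If a marker has left $\operatorname{conv}\Gamma$, start a new phase. If not, and the epoch has made $2m\cdot2^j$ solicitations, start epoch $j+1$.

Each set $K^i$ holds the types on whose behalf that copy of the audit has not yet asked. Its update does not depend on the answer, and the true type may leave it. There are enough copies that the true type stays in half of them until the estimate is revised.

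### 4.2 Regret Analysis

Let $g^*\in G$ be nearest to $\theta$, and let $B^*=\{x\in\Theta:|x-g^*|\le1/T\}$, so that $\theta\in B^*$. The first lemma reduces a constant rate of mistakes to a logarithmic number of them.

**Lemma 4.1.** *On an event $\mathcal E$ of probability at least $1-1/T$, all but at most $k$ filtered choices satisfy $\ell(x,s_t,\tilde a_t)\le\delta_1$ for every $x\in B^*$.*

The second shows that a poor estimate cannot survive many solicitations that expose it.

**Lemma 4.2.** *There are at most $C\log T$ phases. On $\mathcal E$ the algorithm does not halt, and each phase has at most $m$ solicitations with $r(\theta,s_t)>0$.*

The third bounds the solicitations made by one copy of the audit. It is the source of the exponents.

**Lemma 4.3.** *Let the functions $r(\cdot,s):\Theta\to[0,\infty)$ be convex and 1-Lipschitz, with a common zero. Let $L\ge\kappa\Phi$. Let $Z_1,Z_2,\ldots\in[0,\infty]$ be identically distributed, with $Z_t$ independent of the history up to and including $s_t$. Suppose $\mathbb P(Z_t\in I)\le|I|/L$ for every bounded interval $I$. Define*

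$$K_0=\Theta,\qquad K_t=\{x\in K_{t-1}:r(x,s_t)\le Z_t\}.$$

*In a market with mixing time at most $\tau$, or in an arbitrary market with $\tau=T$,*

$$\mathbb E\,\#\{t\le T:K_t\ne K_{t-1}\}\le C\Phi\log^4T .$$

Together these give the performance guarantee.

**Theorem 4.1.** *Let $\eta<1/(d+1)$. For every investor satisfying Assumption 3.1 and every market with mixing time at most $\tau$, Algorithm 1 has regret*

$$R\le C\big(\sigma T+\kappa\Phi\log^7T\big).$$

*The bound with $\tau=T$ holds in every arbitrary market.*

The algorithm uses neither $\tau$ nor the transition matrix.

### 4.3 Lower Bounds

**Theorem 4.2.** *For all values of the parameters,*

$$R^*\ge c\,(\sigma T+\kappa\Phi).$$

*The bound $c\kappa\Phi$ already holds for a mean-variance investor who never errs and who chooses between cash and one stock. The bound $c\sigma T$ already holds for an investor who optimizes for a random type with mean $\theta$.*

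Theorems 4.1 and 4.2 determine $R^*$ within a factor $C\log^7T$. The restriction on $\eta$ is also necessary.

**Theorem 4.3.** *If $\eta\ge1/(d+1)$, then $R^*\ge T/(2d)$. This holds with $\sigma=0$ and a single market state, and it would hold even if asking were free.*

## 5 Implications

The table gives the rates for fixed $\kappa$, $\sigma=0$ and $\eta<1/(d+1)$, omitting logarithms.

| Parameters | Independent states | Arbitrary states | Largest $\tau$ with the independent rate |
|---|---|---|---|
| $1$ | $1$ | $T^{1/3}$ | $1$ |
| $2$ | $T^{1/4}$ | $T^{3/8}$ | $T^{2/3}$ |
| $3$ | $T^{1/3}$ | $T^{2/5}$ | $T^{2/3}$ |
| $d\ge3$ | $T^{(d-1)/(2d)}$ | $T^{(d+1)/(2d+4)}$ | $T^{(d+1)/(2d)}$ |

**Number of risk parameters.** With one parameter the regret is of order $\kappa+\kappa^{2/3}\tau^{1/3}$. It is governed by the length of the market cycle, and the horizon enters only through logarithms. A second parameter makes the regret polynomial in the horizon, even with independent states. Reliable answers to hypothetical questions would locate $\theta$ by bisection in $O(d\log T)$ steps, so the polynomial rates measure the cost of relying on real choices.

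**Market persistence.** The arbitrary-market exponent for $d$ parameters equals the independent-market exponent for $d+2$ parameters. A slowly moving market can raise doubts about investor types in order, from the most extreme inward, so that an answer does little to settle the next question. When the same questions arrive in random order, most of them are redundant.

**Correcting the investor.** A stand-alone investor pays $\kappa T$ and may lose a further amount of order $\eta T$ through large mistakes. Below the threshold $1/(d+1)$, the robo-advisor removes both linear terms. Small persistent mistakes are different. Without invertibility, knowing that the investor is correct on average is not enough to remove the term $\sigma T$.

## 6 Concluding Remarks and Future Developments

We have found how the regret of a robo-advisor depends on the horizon, the cost of asking, the persistence of the market and the investor's mistakes. The model uses only that utility is affine in the unknown parameters. It therefore applies equally to other delegated decisions, such as route choice.

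The rates are worst-case over markets, and the hard markets have many states. A particular market may be much easier. We have not optimized the logarithmic factors. Our constants grow rapidly with $d$, and the filter uses a net of size of order $T^d$. It remains open whether the same rates can be attained in time polynomial in $d$, and which assumptions on small mistakes best reduce the term $\sigma T$.

# Appendix

## A Proofs of the Upper Bound

### Proof of Lemma 4.1

*Step 1: the filtered choice is good for every point of $U$.* Fix a solicitation with $U\ne\emptyset$ and suppress its state. By step (a) of the filter, $U$ contains no conflict. Let $V(x)=\max_a u(x,a)$. On $\operatorname{conv}U$ define

$$
\bar V(x)=\max\Big\{\sum_{g\in U}p_gV(g):\ p\ge0,\ \sum_g p_g=1,\ \sum_g p_g\,g=x\Big\}.
$$

This function is concave, and $\bar V\ge V$ because $V$ is convex. The linear program has $d+1$ equality constraints, so some optimal $p$ is supported on at most $d+1$ points. These points accept a common portfolio $a$. Hence $\bar V(x)\le u(x,a)+\delta\le V(x)+\delta$.

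Let $z$ be the centroid of $\operatorname{conv}U$, taken in its affine hull, and put $f=\bar V-u(\cdot,\tilde a_t)$. Then $f$ is concave and nonnegative, and $f(z)\le\delta$. Minkowski's centroid theorem says that $z'=z-(g-z)/d$ lies in $\operatorname{conv}U$ for every $g\in U$. Since $z=(g+dz')/(d+1)$, concavity gives

$$\ell(g,\tilde a_t)\le f(g)\le(d+1)f(z)\le(d+1)\delta .$$

By the Lipschitz property, the inequality in the lemma therefore holds at every solicitation with $\varphi(g^*)<1$.

*Step 2: the total weight never increases.* Suppose step (a) subtracts amounts $q_i$ from conflicts $F_i$. Step (c) changes the total weight by

$$
\frac\lambda4\sum_iq_i\Big(\frac{|F_i|}{d+1}-\#\{g\in F_i:g\text{ rejects }a_t^I\}\Big).
$$

This is nonpositive, because each conflict has at most $d+1$ members and at least one rejects $a_t^I$. In particular, $w(g^*)\le|G|$ at all times.

*Step 3: $\varphi(g^*)=1$ is rare.* At a solicitation write $\varphi=\varphi(g^*)$ and

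$$Y=\varphi\cdot\Big(\frac1{d+1}-\mathbf 1\{g^*\text{ rejects }a_t^I\}\Big).$$

The point $g^*$ accepts every portfolio whose loss for $\theta$ is at most $\sigma$. Conditionally on everything before the answer, we thus have $\mathbb EY\ge\lambda\varphi$ and $Y^2\le\varphi$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le\frac12$,

$$\mathbb E\,(1+\lambda Y/4)^{-1}\le1-\lambda^2\varphi/8 .$$

Consequently $\exp(\frac{\lambda^2}8\sum\varphi)/w(g^*)$, with the sum taken over the solicitations so far, is a nonnegative supermartingale starting at $1$. Let $\mathcal E$ be the event that its final value is at most $T$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E$ we have $\sum\varphi\le8\lambda^{-2}\ln(T|G|)\le k$. ∎

### Proof of Lemma 4.2

Let $W$ be $\operatorname{conv}\Gamma$ at the start of a phase. For each marker $z$, the ellipsoid $z+\frac12A\Theta$ lies in $W$. When $z$ leaves $\operatorname{conv}\Gamma$, a separating hyperplane shows that half of this ellipsoid has left too. That half has volume at least $\frac12(2d)^{-d}\operatorname{vol}W$. Each completed phase thus reduces the volume by a constant factor, and the halting rule allows at most $C\log T$ phases.

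On $\mathcal E$ we always have $B^*\subset\Gamma$. The set $B^*$ contains the ball of radius $1/(2T)$ about $(1-\frac1{2T})g^*$, so the algorithm does not halt.

Consider, on $\mathcal E$, a solicitation with $r(\theta,s_t)>0$ that is not among the $k$ exceptions of Lemma 4.1. The affine function $f=u(\cdot,s_t,\tilde a_t)-u(\cdot,s_t,\hat a(s_t))$ satisfies

$$f(\hat\theta)\le0,\qquad f(\theta)>\delta_2-\delta_1\ge2d^2\delta_1 .$$

Since $\theta\in W$, we can write $\theta=\hat\theta+Ay$ with $\|y\|_1\le d^2$. Hence $|f(\hat\theta+Ae_i)-f(\hat\theta)|>2\delta_1$ for some $i$. Some marker $z$ then has $f(z)<-\delta_1$, and so $\ell(z,s_t,\tilde a_t)>\delta_1$.

Just before the last solicitation of the phase, all markers lie in $\operatorname{conv}\Gamma$. By Carathéodory's theorem they lie in the convex hull of at most $2d(d+1)$ points that belong to $\Gamma$ at that moment. By convexity of $\ell$, each earlier solicitation of the kind just considered gives a loss above $\delta_1$ at one of these points. By the definition of $\Gamma$, this has happened at most $k$ times for each point. Adding the exceptions and the last solicitation gives at most $2d(d+1)k+k+1=m$. ∎

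### Two auxiliary lemmas

Let $\nu$ be the uniform probability measure on the sphere $\{y:|y|=2\}$. For a nonempty compact convex set $K\subset\Theta$, put

$$\Psi(K)=\int\operatorname{dist}(y,K)\,d\nu(y)\in[1,3].$$

For two such sets $K'\subset K$, put $\Delta(K,K')=\max_{x\in K}\operatorname{dist}(x,K')$.

**Lemma A.1.** *Let $\Delta=\Delta(K,K')>0$ and $F(y)=\operatorname{dist}(y,K')-\operatorname{dist}(y,K)$. Then $0\le F\le\Delta$ and*

$$\nu\{F\ge\Delta/2\}\ge c\Delta^{(d-1)/2}.$$

*In particular, $\Psi(K')-\Psi(K)\ge c\Delta^{(d+1)/2}$.*

*Proof.* The bounds $0\le F\le\Delta$ are immediate. Let $x\in K$ attain $\Delta$, let $x'$ be its projection on $K'$, and set $v=(x-x')/\Delta$. Then $\langle v,x-z\rangle\ge\Delta$ for all $z\in K'$. The ray from $x$ in direction $v$ meets the sphere at a point $y_0$ with $|y_0-x|\ge1$.

Suppose $|y-y_0|\le\sqrt\Delta/4$, and put $p=\langle v,y-x\rangle$. Since $\Delta\le2$, we have $p\ge1/2$. Moreover,

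$$
\operatorname{dist}(y,K')\ge p+\Delta,\qquad
\operatorname{dist}(y,K)\le|y-x|\le\sqrt{p^2+\Delta/16}\le p+\Delta/16 .
$$

So $F\ge\Delta/2$ on a spherical cap of measure at least $c\Delta^{(d-1)/2}$. ∎

Now consider the process of Lemma 4.3 in a Markov market. Divide time into $\lceil T/\tau'\rceil$ blocks of length $\tau'=\tau\lceil2\log_2T\rceil$, continuing the process to the end of the last block. Define

$$
H_i=\{x\in\Theta:r(x,s_t)\le Z_t\text{ for all $t$ in block }i\},\qquad K^{(i)}=H_1\cap\dots\cap H_i,
$$

with $K^{(0)}=\Theta$. Block $i$ *moves* $y$ if $\operatorname{dist}(y,K^{(i)})>\operatorname{dist}(y,K^{(i-1)})$.

**Lemma A.2.** *For each $y$, the expected number of blocks that move $y$ is at most $C\log^2T$.*

*Proof.* Given the first $j$ blocks, the states and thresholds in any block $i\ge j+2$ have a law within total variation $T^{-2}$ of that of a stationary block.

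*Step 1: a surviving point is unlikely to be removed by a distant block.* Let $q(x)$ be the probability that a stationary block contains a period with $r(x,s_t)>Z_t$. Take a $\zeta$-net $G'$ of $\Theta$, where $\zeta=1/(T\tau')$ and $\log|G'|\le C\log T$. A block *excludes* $g\in G'$ if it contains a period with $r(g,s_t)>Z_t+\zeta$. Let $q'(g)$ be the probability of this for a stationary block.

Let $|x-g|\le\zeta$. If $r(x,s_t)>Z_t$ in a block that does not exclude $g$, then $Z_t\in[r(x,s_t)-2\zeta,\,r(x,s_t))$. Hence

$$q(x)\le q'(g)+2\zeta\tau'/L\le q'(g)+2/T.$$

If $x\in K^{(j)}$, then none of the first $j$ blocks excludes $g$. Considering only the even blocks shows that the latter event has probability at most $(1-q'(g)+T^{-2})^{\lfloor j/2\rfloor}$. For $j\ge2$, a union bound over $G'$ now gives, with probability at least $1-1/T$,

$$
\sup_{x\in K^{(j)}}q(x)\le\frac{\ln(T|G'|)}{\lfloor j/2\rfloor}+\frac3T .
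$$

Let $x_j$ be the projection of $y$ on $K^{(j)}$. It is determined by the first $j$ blocks, so

$$
\mathbb P(x_j\notin H_i)\le\frac{C\log T}{j+1}\qquad(i\ge j+2).\tag{2}
$$

For $j<2$ this holds after enlarging $C$.

*Step 2: every move is detected across a gap.* Adjacent blocks may be strongly dependent, so (2) does not apply to them. Suppose block $i\ge d+2$ moves $y$. Let $O$ be the open ball about $y$ of radius $\operatorname{dist}(y,K^{(i)})$. The convex sets $O\cap H_1,\dots,O\cap H_i$ have empty intersection. By Helly's theorem, so does a subfamily indexed by a set $I$ with $|I|\le d+1$. Since $O$ meets $K^{(i-1)}$, we have $i\in I$.

Thus one of the $d+1$ indices $i-d-1,\dots,i-1$ is missing from $I$. Call it $j+1$. The point $x_j$ lies in $O\cap H_1\cap\dots\cap H_j$. It must therefore lie outside $H_{i'}$ for some $i'\in I$, and this index satisfies

$$j+2\le i'\le i\le j+d+2 .$$

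Each pair $(j,i')$ arises in this way from at most $d+1$ values of $i$. By (2), the expected number of blocks that move $y$ is at most

$$d+1+(d+1)^2\sum_{j=0}^{T}\frac{C\log T}{j+1}\le C\log^2T .\qquad∎$$

### Proof of Lemma 4.3

The sets $K_t$ are compact, convex and nonempty. Call period $t$ a *cut* if $K_t\ne K_{t-1}$. Its *depth* is $\max_{x\in K_{t-1}}r(x,s_t)-Z_t$, which is positive. We use two facts.

**(i)** Given the past and $s_t$, a cut of depth at most $\varepsilon$ has probability at most $\varepsilon/L$.

**(ii)** A cut of depth above $\varepsilon$ has $\Delta(K_{t-1},K_t)>\varepsilon$, by the Lipschitz property. By Lemma A.1 it raises $\Psi$ by at least $c\varepsilon^{(d+1)/2}$.

*Arbitrary markets.* By (i) and (ii), the expected number of cuts is at most $T\varepsilon/L+C\varepsilon^{-(d+1)/2}$. Take $\varepsilon=\Phi^{-2/(d+1)}$. For $\tau=T$ we have $T/\kappa\le\Phi^{1/\alpha}$, and $1/\alpha=2+2/(d+1)$. Both terms are therefore at most $C\Phi$.

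*Markov markets.* Let

$$\Lambda=\sum_i\nu\{y:\text{block $i$ moves }y\}.$$

Lemma A.2 gives $\mathbb E\Lambda\le C\log^2T$. Let $B_h$ be the number of blocks with $\Delta(K^{(i-1)},K^{(i)})>h$. Lemma A.1 gives

$$B_h\le C\Lambda h^{-(d-1)/2}.\tag{3}$$

Put $h_0=(\kappa/T)^{1/d}$. Then $B_h\le C\Lambda\Phi_1$ for all $h\ge h_0$.

For $t\le T$ in block $i$, let $\xi_t=\Delta(K^{(i-1)},K_{t-1})$. This quantity is known before period $t$ and is nondecreasing within a block. We group periods by its size.

First consider the periods with $\xi_t\le h_0$. By (i), they contain in expectation at most $Th_0/L\le\Phi_1^2/\Phi\le\Phi$ cuts of depth at most $h_0$. A deeper cut is the last period of this group in its block, and that block is counted by $B_{h_0}$. This group therefore contains at most $C\Phi\log^2T$ cuts in expectation.

Next fix $h\in\{h_0,2h_0,4h_0,\dots\}$ with $h<2$, and consider the periods with $h<\xi_t\le2h$. Set

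$$T_h=\min\{T,\ \tau h^{-(d-1)/2}\},\qquad \varepsilon_h=(h/\Phi)^{2/(d+1)}.$$

There are at most $\min\{T,\tau'B_h\}$ such periods. By (3), their expected number is at most $CT_h\log^3T$.

Bound the minimum defining $T_h$ by the geometric mean with weights $1-\beta/\alpha$ and $\beta/\alpha$. Since $\beta\le\alpha$ and $\beta(d-1)/2\le1/(d+2)$,

$$
(T_h/\kappa)^\alpha h^{\frac1{d+2}}\le\Phi_2\,h^{\frac1{d+2}-\frac{\beta(d-1)}2}\le2\Phi .
$$

Raising this to the power $1/\alpha\le3$ gives $(T_h/\kappa)h^{2/(d+1)}\le8\Phi^{2+2/(d+1)}$. Hence $T_h\varepsilon_h/L\le8\Phi$. By (i), the group contains in expectation at most $C\Phi\log^3T$ cuts of depth at most $\varepsilon_h$.

To count the deeper cuts, set aside the last period $t$ of the group in each block. This sets aside at most $B_h$ periods. Since $\xi_t\le2h$, Lemma A.1 shows that all earlier cuts in block $i$ together raise $\Psi$ by at most

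$$2h\,\nu\{y:\text{block $i$ moves }y\}.$$

Summing over blocks and using (ii), the group has at most

$$B_h+Ch\Lambda\varepsilon_h^{-(d+1)/2}\le C\Lambda\Phi$$

cuts of depth above $\varepsilon_h$. There are at most $C\log T$ groups, which proves the lemma. ∎

### Proof of Theorem 4.1

Let $X$ be the sum of the budgets $2m\cdot2^j$ over all epochs that are started, in all phases. There are at most $X$ solicitations.

*Step 1: bounding $X$.* Let $Q=C\Phi\log^4T$ be the bound of Lemma 4.3. Condition on the history before an epoch with $2^j\ge\Phi$. Until the epoch ends, each set $K^i$ follows the process of Lemma 4.3, with $Z_t=Z$ if $J=i$ and $Z_t=\infty$ otherwise. The common zero is $\hat\theta$. We may continue this process after the epoch with fresh draws. In a Markov market, the conditioning changes only the initial law of the chain.

The epoch therefore makes at most $2mQ$ solicitations in expectation. By Markov's inequality, it exhausts its budget with probability at most $Q/2^j$. It cannot do so if $2^j>T$. Within one phase, it follows that

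$$
\mathbb E\sum_j2^j\,\mathbf 1\{\text{epoch $j$ is started}\}\le2+4\Phi+2Q\log_2T .
$$

Both $m$ and the number of phases are at most $C\log T$. Hence $\mathbb EX\le C\Phi\log^7T$.

*Step 2: losses when the robo-advisor invests.* Call a period *guarded* if, at its start, the algorithm has not halted and $\theta$ belongs to at least $m$ of the sets $K^i$. The type $\theta$ leaves a set only at a solicitation with $r(\theta,s_t)>0$, and it leaves one set at a time. By Lemma 4.2, every period is guarded on $\mathcal E$.

We have $r\le2\le L$. In a guarded period, $\theta$ therefore leaves one of the sets with conditional probability at least $r(\theta,s_t)/(2L)$. It can do so at most $2m$ times in an epoch. Writing $L_t$ for the value of $L$ in period $t$, we obtain

$$
\mathbb E\sum_{t\text{ guarded}}r(\theta,s_t)
\le2\,\mathbb E\sum_tL_t\,\mathbf 1\{\theta\text{ leaves a set in period }t\}\le2\kappa\,\mathbb EX .
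$$

*Step 3: the total.* Each solicitation costs at most $\kappa+2\le3\kappa$. Every other guarded period costs at most $\delta_2+r(\theta,s_t)$. The remaining periods cost at most $2T\,\mathbb P(\mathcal E^c)\le2$ in expectation. Thus

$$R\le\delta_2T+5\kappa\,\mathbb EX+2 .$$

Since $\delta_2T=3d^2(d+2)(\sigma T+1)$, the theorem follows. ∎

## B Proofs of the Lower Bounds

Fix $\varepsilon\in(0,1/4]$. For a unit vector $v$ and $q\in[3/4,1]$, the *test* $(v,q)$ is a market state with two portfolios. Cash has utility $0$, and a stock has utility

$$\langle v,\theta\rangle-q+\varepsilon .$$

This is mean-variance utility for a stock with mean $2-q+\varepsilon$ and variance $1$, when risk aversion in that state is $2-\langle v,\theta\rangle\in[1,3]$. The normalization of Section 3.3 holds.

Type $0$ prefers cash by at least $1/2$. The type $qv$, which we call the *owner* of the test, prefers the stock by $\varepsilon$.

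**Lemma B.1.** *There is a constant $c_0=c_0(d)\in(0,1/4]$ with the following property. Let $M,n\ge1$ be integers, and set*

$$h=c_0M^{-2/(d-1)},\qquad\varepsilon=c_0h\,n^{-2/(d+1)}.$$

*For $d=1$ allow only $M=1$, and set $h=c_0$. Then there are $M$ ordered lists of $n$ tests each, such that the owner of any test strictly prefers cash in all earlier tests of its list and in all tests of other lists.*

*Proof.* For small $c_0$, the usual volume bound gives $M$ unit vectors at pairwise distance at least $5\sqrt h$. Within distance $\sqrt h$ of each, take a maximal set of unit vectors at pairwise distance at least $2\sqrt\varepsilon$. This set has at least $c(h/\varepsilon)^{(d-1)/2}$ elements. Pair each element with each of the values $q=1,1-2\varepsilon,1-4\varepsilon,\dots$ that are at least $1-h$.

This produces at least $c(h/\varepsilon)^{(d+1)/2}=c\,c_0^{-(d+1)/2}n$ tests for each list, with $c$ independent of $c_0$. For small $c_0$ this is at least $n$. Keep $n$ of them, ordered by decreasing $q$.

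In test $(v',q')$, type $qv$ values the stock at

$$q-q'+\varepsilon-\tfrac q2|v-v'|^2 .$$

For an earlier test of the same list, either $q'\ge q+2\varepsilon$, or $q'=q$ and $|v-v'|^2\ge4\varepsilon$. For a test of another list, $|v-v'|^2\ge9h$ and $q-q'+\varepsilon\le2h$. In each case the value is negative. ∎

**Lemma B.2.** *Consider a Markov market that presents these tests, and let $\rho\ge1$ be an integer. Call a test complete if it occurs $\rho$ times by period $T$, before any later test of its list occurs. Suppose each test is complete with probability at least $1/4$. Then every policy has regret at least*

$$\tfrac1{16}\min\{\kappa Mn,\ \rho\varepsilon\}$$

*for some investor who never errs.*

*Proof.* Run the policy for type $0$ and for every owner, using the same market path and the same internal randomness. Let $\bar R$ be the largest of their regrets. Consider the first $\rho$ occurrences of a complete test in the run for type $0$. One of three cases applies.

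- The policy asks at one of them. This costs type $0$ at least $\kappa$.
- It buys the stock in at least half of them. This costs type $0$ at least $\rho/4$.
- It asks at none of them and holds cash in at least half of them.

In the third case, Lemma B.1 shows that the owner would have given the same answer as type $0$ at every solicitation up to the $\rho$-th occurrence. The two runs coincide until then, so the owner loses at least $\rho\varepsilon/2$.

Distinct tests occupy distinct periods. Taking the expected number of complete tests gives

$$
\frac{Mn}4\le\frac{\bar R}{\min\{\kappa,\rho/4\}}+Mn\,\frac{2\bar R}{\rho\varepsilon}.
$$

One of the two terms on the right is at least $Mn/8$. Since $\varepsilon\le1/4$, the claim follows. ∎

### Proof of Theorem 4.2

It suffices to prove the bounds $c\kappa\Phi_1$, $c\kappa\Phi_2$ and $c\sigma T$ separately. We write $\asymp$ for equality up to factors depending only on $d$.

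*The term $\kappa\Phi_1$.* Take $n=1$ and $M=\lceil\Phi_1\rceil\le T$. Draw the tests independently and uniformly, and put $\rho=\lfloor T/M\rfloor$. A binomial variable is at least the floor of its mean with probability at least $1/2$, so Lemma B.2 applies.

For $d\ge2$ we have $\varepsilon\asymp(\kappa/T)^{1/d}$, and hence $\rho\varepsilon\asymp\kappa\Phi_1$. For $d=1$ we have $\Phi_1=1$ and $\rho\varepsilon=c_0^2T\ge c_0^2\kappa$. In both cases $R^*\ge c\kappa\Phi_1$.

*The term $\kappa\Phi_2$.* Take $M=1$ if $d\le2$, and $M=\lfloor T/\tau\rfloor$ if $d\ge3$. With $h$ as in Lemma B.1, define

$$n_0=\Big(\frac{\tau h}{\kappa M}\Big)^\alpha .$$

For $d\le2$ we have $Mn_0\asymp\Phi_2$. For $d\ge3$, substitution gives

$$
Mn_0\asymp(T/\kappa)^\alpha M^{-\beta}\asymp\Phi_2,\qquad
n_0\asymp(\Phi_1/M)^{\frac{d^2+d}{d^2+d-2}} .
$$

Suppose first that $n_0<1$. Then $Mn_0\le C\Phi_1$. This is immediate for $d\le2$, and for $d\ge3$ it follows because the last exponent exceeds $1$. The bound already proved then suffices.

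Now suppose $n_0\ge1$. Then $n_0\le\tau h/(\kappa M)\le\tau/4$, so $\tau\ge4$. Put $n=\lfloor n_0\rfloor$ and $\rho=\lfloor\tau/(4n)\rfloor\ge\tau/(8n)$.

Turn each list into a path of $n\rho\le\tau/4$ states by repeating each test $\rho$ times. The market starts at the beginning of a uniformly random path. At each step, with probability $2/\tau$, it jumps to the beginning of a uniformly random path. Otherwise it advances along its path, staying in place if it has reached the end.

Two copies of this chain that share their jumps agree after the first jump. Since $(1-2/\tau)^\tau<1/4$, the mixing time is at most $\tau$.

A given path is entered by period $\lceil T/2\rceil$ with probability at least $1-e^{-T/(\tau M)}\ge1/2$. After its first entry, it is traversed without a jump with probability at least $1/2$, and this traversal ends by period $T$. So Lemma B.2 applies. We have $\kappa Mn\ge\kappa Mn_0/2$ and

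$$
\rho\varepsilon\ge c\,\tau h\,n^{-\frac{d+3}{d+1}}\ge c\,\tau h\,n_0^{1-1/\alpha}=c\,\kappa Mn_0 .
$$

Hence $R^*\ge c\kappa\Phi_2$.

*The term $\sigma T$.* Let $\sigma>0$. Use one state and two portfolios, with utilities $0$ and $\theta_1$. Let $\theta=\pm(\sigma/3)e_1$. When asked, the investor optimizes for $3\theta$ or for $-\theta$, independently and with equal probability. Her random type has mean $\theta$, and her loss is at most $\sigma/3$, so Assumption 3.1 holds.

Under both types her choices are fair coin tosses. The executed portfolios therefore have the same law under both. Each portfolio loses $\sigma/3$ for one of the two types, so one type has regret at least $\sigma T/6$. ∎

### Proof of Theorem 4.3

Let $v_0,\dots,v_d$ be unit vectors forming a regular simplex, so that $\langle v_i,v_j\rangle=-1/d$ for $i\ne j$. Use one state with portfolios $0,\dots,d$, where portfolio $i$ has utility $-\frac12\langle v_i,\theta\rangle$. For type $v_j$, portfolio $j$ has loss $(d+1)/(2d)$, and all other portfolios are optimal.

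Let the investor choose uniformly at random whenever she is asked. She errs with probability $1/(d+1)\le\eta$, and her answers have the same law for all $d+1$ types. Averaged over these types, every portfolio has loss $1/(2d)$. Hence every policy has regret at least $T/(2d)$ for one of them. ∎
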